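# Decomposable three-dimensional assignment problems with few distinct values, and weighted exact matching in randomized time $n^{O((\log\log n)^2)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\sum_{i=1}^n a_ib_{\phi(i)}c_{\psi(i)}$ over all pairs of permutations when the sequence $a_i$ takes at most $q$ distinct values and the other two nonnegative rational sequences are arbitrary. For every fixed $q\ge3$ we show that this problem is polynomially equivalent to finding, in a bipartite graph with binary encoded weights, a minimum weight perfect matching with a prescribed number of red edges. We then give a Monte Carlo algorithm for this weighted exact matching problem in arbitrary graphs. Its running time is $n^{O((\log\log n)^2)}$ times a polynomial in the input length, and the same bound follows for the assignment problem with fixed $q$. Hence neither problem is NP-hard unless all of NP has randomized algorithms with running time $n^{O((\log\log n)^2)}$.

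*Keywords:* Three-dimensional assignment problems; Decomposable cost coefficients; Exact matching; Pfaffians; Scaling; Randomized algorithms

## 1. Introduction

Let $A=(a_i)$, $B=(b_i)$ and $C=(c_i)$ be sequences of $n$ nonnegative rational numbers. The axial three-dimensional assignment problem with decomposable cost coefficients, or decomposable 3AP, asks for

$$\min_{\phi,\psi}\ \sum_{i=1}^n a_i\,b_{\phi(i)}\,c_{\psi(i)},$$

where $\phi$ and $\psi$ are permutations. Burkard, Rudolf and Woeginger [5] proved that it is NP-hard and found several polynomially solvable cases. In each of these cases $A$ takes a bounded number of distinct values, and each needs a further assumption.

It is natural to ask what happens when the further assumptions are dropped. For two values, polynomial solvability follows from the algorithm of Armbruster et al. [2] for multiplicative assignment with upgrades. For the related numerical matching problem, Fellows, Gaspers and Rosamond [10] treat the case where two of the three sequences have few values. We show that from three values on, the question is equivalent to the bipartite case of the following problem with $0/1$ labels.

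WEIGHTED EXACT MATCHING (WEM)

*Instance:* A loopless graph $G=(V,E)$, possibly with parallel edges; nonnegative integer weights $w_e$, encoded in binary; nonnegative integer labels $r_e$; a target $\rho$.

*Task:* Among the perfect matchings $M$ with $r(M)=\rho$, called *exact matchings*, find one of minimum weight $w(M)$, or report that there is none.

For $0/1$ labels, the edges with label 1 are called red. The unweighted problem goes back to Papadimitriou and Yannakakis [16], and Mulmuley, Vazirani and Vazirani [14] solved it in randomized polynomial time. Recent preprints announce deterministic algorithms for it, polynomial for bipartite graphs [8] and subexponential in general [13]. See [9] for related problems.

The method of [14] extends to weights (see also Camerini, Galbiati and Maffioli [6]), but it places the weights in exponents and is therefore only pseudopolynomial. For binary encoded weights we know of neither a published subexponential algorithm nor an NP-hardness proof.

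Our main result is a Monte Carlo algorithm for WEM with running time

$$\sigma^{O((\log\log\sigma)^2)}\,L^{O(1)},\qquad \sigma:=\max\Big\{16,\ |V|+|E|+\sum_{e\in E}r_e\Big\},$$

where $L\ge 1$ bounds the bit length of the weights. This bound falls short of polynomial time, and the hidden constants are very large.

The algorithm reads the weights bit by bit. It maintains the generating polynomials of the nearly optimal exact matchings, and stores each of them through a small selection of its partial derivatives at one random point.

Section 2 contains the equivalence of the two problems. In Section 3 we prove a rank bound for the derivatives of matching polynomials. Section 4 uses this bound to show that few derivatives have to be stored and that the others can be recovered quickly. The algorithm and the main theorems follow in Section 5.

## 2. The case of few distinct values

**Restriction $R_q$.** The sequence $A$ contains at most $q$ distinct values.

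**Lemma 2.1.** *A decomposable 3AP fulfilling $R_q$ can be written as a bipartite instance of WEM with $\sigma\le(n+1)^{O(q)}$ and with weights of polynomial bit length.*

**Proof.** After clearing denominators, all numbers are integers. Let $A$ contain the value $\alpha_s$ exactly $n_s$ times, $0\le s<q$. Take one vertex for every element of $B$ and of $C$, and join the vertices of $b_j$ and $c_k$ by $q$ edges. The edge of type $s$ has weight $\alpha_sb_jc_k$ and label $(n+1)^s$. Put $\rho=\sum_sn_s(n+1)^s$. By uniqueness of the expansion in base $n+1$, a perfect matching is exact if and only if it has $n_s$ edges of type $s$ for every $s$. □

**Lemma 2.2.** *Bipartite WEM with $0/1$ labels reduces in polynomial time to the decomposable 3AP fulfilling $R_3$.*

**Proof.** Let both colour classes be numbered $1,\dots,n$, and let $0\le\rho\le n$. Among parallel edges with equal label we keep only a lightest one. We pass first to disjoint paths, then to a sum of squares, and finally to products.

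*Step 1: Paths.* Put $K=2n+2$. We use the following integer points $(x,y,z)$, called *cells*.

- The *track* of a left vertex $u$ consists of the cells $(x,4u,0)$ with $0\le x\le K-1$, the cell $(K-1,4u+1,0)$, and the cells $(x,4u+2,0)$ with $0\le x\le2n$. The cell $(0,4u,0)$ is a *source*.
- The track of a right vertex $v$ consists of the cells $(2v,y,2)$ with $0\le y\le4n+3$. The cell $(2v,4n+3,2)$ is a *sink*.
- The *connector* of an edge $e=uv$ is the cell $(2v,4u+2r_e,1)$.

For a cell $g=(x,y,z)$ let $\pi(g)=x+Ky$. Draw an arc from $g$ to $g'\ne g$ whenever

$$\pi(g')-\pi(g)\in\{0,1,K\}\quad\text{and}\quad z(g')-z(g)\in\{0,1\}.$$

Along an arc, $(x,y)$ stays fixed, moves to $(x+1,y)$, moves to $(x,y+1)$, or moves from $(K-1,y)$ to $(0,y+1)$. An arc of the last kind is a *carry*.

The digraph is acyclic, every track induces a directed path, and no arc joins two tracks or two connectors. The only carries are the arcs from $(K-1,4u+1,0)$ to $(0,4u+2,0)$. The connector of $e=uv$ is entered only from row $4u+2r_e$ of the track of $u$, and it is left only towards the track of $v$. Hence every path from a source to a sink uses exactly one connector, say that of $e$, and contains $r_e$ carries.

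Let $\mathcal P$ be the set of cells other than sinks and $\mathcal Q$ the set of cells other than sources. Both have $n'=8n^2+7n+|E|$ elements. A *linkage* is a bijection $\phi:\mathcal P\to\mathcal Q$ which maps each cell to itself or along an arc. The arcs of a linkage form $n$ disjoint paths from the sources to the sinks. Their connectors form a perfect matching $M$, and every perfect matching arises in this way.

For $\alpha\in\{0,1,K\}$ let $n_\alpha$ count the cells $g$ with $\pi(\phi(g))-\pi(g)=\alpha$. Adding up the changes of $x$ and of $y$ along the paths gives

$$n_1=n(n+1)+K\,r(M),\qquad n_K=n(2n+1)-r(M),\qquad n_0=n'-n_1-n_K.\tag{1}$$

*Step 2: Squares.* Let $\Lambda=1+\sum_ew_e$. Put $w(g)=w_e$ if $g$ is the connector of $e$, and $w(g)=0$ otherwise. Define

$$\hat b_g=\Lambda\,(8\pi(g)+2z(g))-w(g)\quad(g\in\mathcal P),\qquad \hat c_g=-\Lambda\,(8\pi(g)+2z(g)-1)\quad(g\in\mathcal Q).$$

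The sequence $\hat a$ contains the values $8\Lambda\alpha$, $\alpha\in\{0,1,K\}$, with the multiplicities given by (1) for $r(M)=\rho$. These multiplicities are nonnegative. We have

$$8\Lambda\alpha+\hat b_g+\hat c_{g'}=j\Lambda-w(g),\qquad j=8(\alpha+\pi(g)-\pi(g'))+2z(g)-2z(g')+1.$$

The integer $j$ is odd. Moreover, $|j|=1$ holds exactly when $\pi(g')-\pi(g)=\alpha$ and $z(g')-z(g)\in\{0,1\}$. Call an assignment *proper* if $|j|=1$ in all its triples. By (1), proper assignments correspond to the linkages whose matching is exact.

Consider the objective $\sum(\hat a+\hat b+\hat c)^2$, summed over the triples, and let $C_0=\sum_{g\in\mathcal P}(\Lambda-w(g))^2$. In a proper assignment an unused connector has $j=1$ and a used one has $j=-1$. So its value is

$$C_0+4\Lambda\,w(M)<C_0+4\Lambda^2.$$

In any assignment the term of $g$ is at least $(\Lambda-w(g))^2$. If $|j|\ge3$, it exceeds this number by at least $8\Lambda^2-4\Lambda w(g)\ge4\Lambda^2$. Thus a minimizer of the sum of squares yields an optimal exact matching whenever there is one.

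*Step 3: Products.* Let $\Xi$ be the largest absolute value in the three sequences and $\Theta=5n'\Xi^3$. Adding $\Theta$ to all elements gives positive sequences fulfilling $R_3$, and

$$\sum(\Theta+\hat a)(\Theta+\hat b)(\Theta+\hat c)=\text{const}+\frac\Theta2\sum(\hat a+\hat b+\hat c)^2+\sum\hat a\hat b\hat c,$$

where the constant does not depend on the assignment. The last sum varies by at most $2n'\Xi^3<\Theta/2$. Hence every minimizer of the left-hand side minimizes the integer sum of squares. □

An edge with label $r\ge2$ can be replaced by a path of $2r-1$ edges which are alternately red and not red, with the whole weight on the first red edge. This preserves bipartiteness. Together with the two lemmas it gives the following theorem.

**Theorem 2.3.** *For every fixed $q\ge3$, the decomposable 3AP fulfilling $R_q$ and bipartite WEM with $0/1$ labels are equivalent under deterministic polynomial time reductions.*

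## 3. Structural properties of matching polynomials

From now on $G$ is an arbitrary graph with $2n$ vertices and edge set $E=\{1,\dots,N\}$, $N\ge1$. All fields have odd characteristic. We write $\binom{\nu}{\le j}=\sum_{i\le j}\binom\nu i$ and use the estimates

$$(\nu/j)^j\le\binom\nu j\le\binom{\nu}{\le j}\le(3\nu/j)^j\qquad(1\le j\le\nu).$$

Let $f$ be a multilinear polynomial in the variables $x_e$, $e\in E$. For $S\subseteq E$ put $\partial_S=\prod_{e\in S}\partial/\partial x_e$ and $f_S=\partial_Sf$. Then $\partial_Jf_S$ equals $f_{S\cup J}$ if $J\cap S=\emptyset$, and it is zero otherwise.

For disjoint sets $Z,Y\subseteq E$ and $k\ge0$, define the matrix

$$H_f(Z,Y,k)=\big(f_{Z\cup T\cup U}\big)_{T,U},$$

where $T$ runs through the $k$-subsets of $E\setminus(Z\cup Y)$ and $U$ through all subsets of $Y$. We call $f$ *$m$-thin* if, over the field of rational functions,

$$\operatorname{rank}H_f(Z,Y,k)\le m\binom{2|Y|}{\le2k}\qquad\text{for all }Z,Y,k.\tag{2}$$

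Ranks of derivative matrices are a standard tool in algebraic complexity [15]. A similar unbalanced measure, with derivatives in many variables and a restriction to few, is used by Garg, Kayal and Saha [12].

Order the vertices. For constants $\gamma_e$, let $X$ be the skew-symmetric matrix whose entry in position $(u,v)$, $u<v$, is the sum of $\gamma_ex_e$ over the edges joining $u$ and $v$. Its Pfaffian is

$$\operatorname{Pf}X=\sum_M\operatorname{sgn}(M)\prod_{e\in M}\gamma_ex_e,$$

summed over all perfect matchings, with signs depending only on $M$.

**Lemma 3.1.** *The polynomial $\operatorname{Pf}X$ is $1$-thin.*

**Proof.** The derivative $\partial_Z\operatorname{Pf}X$ is zero, or it is a constant multiple of the Pfaffian of the graph obtained by deleting the ends of $Z$. Rows and columns involving a deleted edge vanish. So we may assume $Z=\emptyset$.

Choose a vertex set $W$ of even size at most $2|Y|$ which contains the ends of all edges in $Y$. Reordering the vertices changes only the sign of the Pfaffian, so we may write

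$$X=\begin{pmatrix}X_0&X_1\\-X_1^{\mathsf T}&X_2\end{pmatrix}$$

with $X_2$ indexed by $W$. Add to $X_0$ a skew-symmetric matrix of new indeterminates, which makes it nonsingular. It suffices to prove the rank bound after this change, since setting these indeterminates to zero cannot increase the rank of a polynomial matrix. The Schur complement formula gives

$$\operatorname{Pf}X=\operatorname{Pf}X_0\cdot\operatorname{Pf}X',\qquad X'=X_2+X_1^{\mathsf T}X_0^{-1}X_1.$$

Let $\mathbb K$ be the field of rational functions in all indeterminates except the $x_e$ with $e\in Y$. Let $\mathcal L_j$ be the $\mathbb K$-span of the Pfaffians of the principal submatrices of $X'$ which omit an even number, at most $2j$, of indices. Then $\operatorname{Pf}X\in\mathcal L_0$.

For $e\notin Y$, the derivative of each entry of $X'$ with respect to $x_e$ lies in $\mathbb K$. The derivative of a Pfaffian with respect to an entry is, up to sign, a Pfaffian with two indices fewer. By the chain rule, $\partial/\partial x_e$ therefore maps $\mathcal L_j$ into $\mathcal L_{j+1}$.

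It follows that $\partial_T\operatorname{Pf}X\in\mathcal L_k$ for every row index $T$. The row itself is the image of this element under the $\mathbb K$-linear map $g\mapsto(\partial_Ug)_{U\subseteq Y}$. So the rank is at most $\dim_{\mathbb K}\mathcal L_k\le\binom{2|Y|}{\le2k}$. □

Let $\mathbb F$ be a prime field with more than $\sigma$ elements. Write $\operatorname{opt}(w)$ for the minimum weight of an exact matching, and define the *layers*

$$f^{w,i}=\sum_{M\text{ exact},\ w(M)=i}\operatorname{sgn}(M)\prod_{e\in M}x_e\ \in\mathbb F[x].$$

Distinct matchings give distinct monomials. Hence $\operatorname{opt}(w)$ is the least $i$ with $f^{w,i}\ne0$. The next bound does not depend on the size of the weights.

**Lemma 3.2.** *If an exact matching exists and $i\le\operatorname{opt}(w)+2n$, then $f^{w,i}$ is $\sigma^2$-thin.*

**Proof.** Take $\gamma_e=y^{r_e}t^{w_e}$. Then $F=\sum_it^if^{w,i}$ is the coefficient of $y^\rho$ in $\operatorname{Pf}X$, whose degree in $y$ is less than $\sigma$. By interpolation in $y$, the polynomial $F$ is a linear combination of $\sigma$ Pfaffians over $\mathbb F(t)$. By Lemma 3.1 it is $\sigma$-thin.

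The matrix $t^{-\operatorname{opt}(w)}H_F(Z,Y,k)$ has entries in the principal ideal domain $\mathbb F(x)[t]$, and its rank $R$ is at most $\sigma\binom{2|Y|}{\le2k}$. So it factors over this ring as $(\sum_lP_lt^l)(\sum_lQ_lt^l)$, where the $P_l$ have $R$ columns. Its coefficient of $t^j$ is $\sum_{l=0}^jP_lQ_{j-l}$, which has rank at most $(j+1)R$. Since $2n+1\le\sigma$, the claim follows. □

**Remark 1.** The optimal layer is a limit, as $t\to0$, of sums of Pfaffians. For a single determinant in which every variable has rank one, such limits are again determinants of the same kind [7]. For sums we use only the fact that (2) survives the limit.

## 4. Relevant derivatives of thin polynomials

In this section $f\in\mathbb F[x]$ is any $m$-thin polynomial, where $m\ge\max\{N,16\}$. We select a small family of *relevant* derivatives and express all others through them. The distinction is modelled on that between parametric and principal derivatives in Riquier's theory of differential equations [17]. For a single determinant, the reconstruction of a matrix from its principal minors is studied in [1].

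### 4.1. A counting lemma

A family $\mathcal I$ of subsets of $E$ is *hereditary* if it is closed under taking subsets. An *overload* in $\mathcal I$ consists of disjoint sets $Z,Y$, an integer $k\ge1$, and pairs $(T_1,U_1),\dots,(T_\ell,U_\ell)$ such that

(i) the $T_i$ are distinct $k$-subsets of $E\setminus(Z\cup Y)$,

(ii) the $U_i$ are distinct $3k$-subsets of $Y$,

(iii) $Z\cup T_i\cup U_i\in\mathcal I$ for all $i$, and $\ell>2m\binom{2|Y|}{\le2k}$.

The next proof uses a simple form of the container method [3, 18].

**Lemma 4.1.** *There is an integer $h=m^{O(\log\log m)}$, $h\ge m$, such that every hereditary family $\mathcal I$ with more than $h$ members contains an overload. It can be found deterministically in time polynomial in $|\mathcal I|$.*

**Proof.** For disjoint $Z,Q\subseteq E$ put $\mathcal I(Z,Q)=\{S\subseteq Q:Z\cup S\in\mathcal I\}$. We build a tree of such pairs with root $(\emptyset,E)$. Let $\mu=\lceil\log_2(2m)\rceil$. At a node $(Z,Q)$ put

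$$\nu=|Q|,\qquad\beta=\lfloor(\nu/\mu)^{1/18}\rfloor.$$

If $\beta<250$, the node is a leaf. Then $\nu=O(\mu)$, and so $|\mathcal I(Z,Q)|\le2^\nu=m^{O(1)}$.

Otherwise let $k=\lceil\log_\beta(2m)\rceil$. We have $k\le\mu\le k\lceil\log_2\beta\rceil$ and $(\beta+1)^{18}\lceil\log_2\beta\rceil\le\beta^{19}$. Together with $\beta\le m$ this gives

$$2m\le\beta^k\le2m^2,\qquad\beta^{18}\le\nu/\mu\le\nu/k\le\beta^{19}.\tag{3}$$

For $F\subseteq Q$ with $|F|\le4k$, let $d(F)$ count the sequences of $4k-|F|$ distinct elements of $Q\setminus F$ which complete $F$ to a member of $\mathcal I(Z,Q)$.

*Case I: $d(\emptyset)\ge(\nu/\beta)^{4k}$.* At least a fraction $\beta^{-4k}$ of the $4k$-subsets of $Q$ belongs to $\mathcal I(Z,Q)$. For $Y\subseteq Q$ of size $\beta^6k$, form a bipartite graph on the $k$-subsets $T$ of $Q\setminus Y$ and the $3k$-subsets $U$ of $Y$, joining $T$ and $U$ if $T\cup U\in\mathcal I(Z,Q)$.

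If $Y$, $T$ and $U$ are chosen uniformly, then $T\cup U$ is a uniform $4k$-subset of $Q$. So for some $Y$ the graph has density at least $\beta^{-4k}$. Such a $Y$ is found by the method of conditional expectations, because the number of edges is the number of members $S$ of size $4k$ with $|S\cap Y|=3k$.

By (3), the two sides of the graph have at least $(\beta^{18}-\beta^6)^k$ and $(\beta^6/3)^{3k}$ vertices. Both numbers are at least $(\beta^{18}/27)^k$. By König's theorem there is a matching whose size is at least the density times the size of the smaller side. Since $\beta>243$, this size is at least

$$(\beta^{14}/27)^k>\beta^k(3\beta^6)^{2k}\ge2m\binom{2|Y|}{\le2k}.$$

The matching is an overload, and we stop.

*Case II: $d(\emptyset)<(\nu/\beta)^{4k}$.* Call $F\subseteq Q$ *light* if $|F|\le4k$ and $d(F)<(\nu/\beta)^{4k-|F|}$. The empty set is light. A light member $F$ of $\mathcal I(Z,Q)$ has $|F|<4k$, because $d(F)=1$ for members of size $4k$. For such an $F$ put

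$$Q_F=\{e\in Q\setminus F:F\cup\{e\}\text{ is not light}\}.$$

From $d(F)=\sum_{e\in Q\setminus F}d(F\cup\{e\})$ we obtain $|Q_F|<\nu/\beta$. The pairs $(Z\cup F,Q_F)$ are the children of our node. By (3), their number is at most

$$\binom{\nu}{\le4k}\le(\nu/k)^{4k}\le\beta^{76k}\le(2m^2)^{76}.$$

Given $S\in\mathcal I(Z,Q)$, choose an inclusion-maximal light subset $F$ of $S$. Then $F$ is a member as well, and $S\setminus F\in\mathcal I(Z\cup F,Q_F)$. Therefore

$$|\mathcal I(Z,Q)|\le\sum_F|\mathcal I(Z\cup F,Q_F)|.$$

By (3), passing to a child replaces the ratio $\theta=\nu/\mu$ by less than $\theta/\beta\le\theta^{18/19}$. At the root $\theta\le m$. Hence the tree has depth $O(\log\log m)$ and $m^{O(\log\log m)}$ nodes. If Case I never occurs, summing over the leaves gives $|\mathcal I|\le m^{O(\log\log m)}$. Choose $h\ge m$ to bound both this number and the number of nodes. Then $|\mathcal I|>h$ forces Case I, and the search takes time polynomial in $|\mathcal I|$. □

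### 4.2. Elimination of irrelevant derivatives

Put $\kappa(S)=\sum_{e\in S}(2^{N+1}+2^e)$, and write $S\prec S'$ if $\kappa(S)<\kappa(S')$. This is a total order, $S\preceq S'$ implies $|S|\le|S'|$, and $\kappa$ is additive on disjoint unions.

A *rule with head $S$* is an identity of rational functions

$$f_S=u\,P^{-1}v,\tag{4}$$

where $P$ is a nonsingular square matrix, $u$ is a row, $v$ is a column, and all their entries are derivatives $f_{S'}$ with $S'\prec S$. We allow $P$ to be empty; the rule then reads $f_S=0$.

**Lemma 4.2.** *Every overload yields a rule whose head is one of the sets $Z\cup T_i\cup U_i$. The rule is found by Gaussian elimination in the matrix $H=(f_{Z\cup T_i\cup U_j})_{i,j\le\ell}$.*

**Proof.** By (2), the rank of $H$ is less than $\ell/2$. Sort the rows and the columns by $\prec$. Call a row *new* if it is not in the span of the earlier rows, and define new columns likewise. Fewer than $\ell/2$ rows and fewer than $\ell/2$ columns are new. So for some $i$ neither $T_i$ nor $U_i$ is new.

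Let $S=Z\cup T_i\cup U_i$. The rows up to $T_i$ and the columns up to $U_i$ form a matrix

$$\begin{pmatrix}H_0&v_0\\u_0&f_S\end{pmatrix}.$$

Deleting its last row and then its last column does not change the rank. Let $P$ be a nonsingular square submatrix of $H_0$ of maximum order. Bordering $P$ with the last row and column gives a singular matrix, which is (4). By additivity of $\kappa$, all entries other than the corner have an index preceding $S$. □

Let $D=\lfloor\log_2h\rfloor+1$.

**Algorithm 1.**

(0) Start with $\mathcal I:=\{\emptyset\}$ and an empty list of rules.

(1) For $s=1,\dots,D$ do:

- Add to $\mathcal I$ all $s$-sets which contain no head of a listed rule.
- While $|\mathcal I|>h$, find an overload by Lemma 4.1 and a rule by Lemma 4.2. List the rule and delete from $\mathcal I$ all sets containing its head.

During round $s$, the family $\mathcal I$ consists of all sets of size at most $s$ which contain no head, so it is hereditary. Each added set extends an old member by one element. Hence $|\mathcal I|\le(N+1)h$ at all times, and this also bounds $\ell$. Every rule deletes at least one member. Thus the algorithm performs $h^{O(1)}$ operations, and it consults only derivatives of order at most $D$.

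We call the members of the final family $\mathcal I$ *relevant*. There are at most $h<2^D$ of them, so by heredity none has size $D$. Consequently, *every subset of $E$, of whatever size, is relevant or contains a head.*

### 4.3. Recovering the other derivatives

Repeated substitution of rules might pass through all $N^{\Theta(D)}$ sets of size at most $D$. We avoid this by differentiating whole computations.

A *program* is a straight-line computation in $\mathbb F(x)$ with constants, additions, subtractions, multiplications and inversions, in which only the determinants $\det P$ of listed rules are inverted. Determinants can be computed without division in polynomial length [4]. So every listed rule is a program whose length and number of inputs are at most some $\lambda=h^{O(1)}$.

**Lemma 4.3.** *Suppose a program of length $l$ computes $g$ from $g_1,\dots,g_r$, and let $S\subseteq E$. Then a program of length $O(3^{|S|}l)$ computes $\partial_Sg$ from the derivatives $\partial_Jg_i$, $J\subseteq S$.*

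**Proof.** For every intermediate result compute all its derivatives $\partial_J$, $J\subseteq S$, in order of increasing $|J|$. For products and inverses use

$$\partial_J(gg')=\sum_{I\subseteq J}\partial_Ig\ \partial_{J\setminus I}g',\qquad \partial_J(g^{-1})=-g^{-1}\sum_{\emptyset\ne I\subseteq J}\partial_Ig\ \partial_{J\setminus I}(g^{-1})\quad(J\ne\emptyset).$$

There are $3^{|S|}$ pairs $I\subseteq J\subseteq S$, and no new function is inverted. □

**Lemma 4.4.** *Let $|S|\le2^j$. Then $f_S$ is computed from the derivatives $f_I$ with $I$ relevant and $I\preceq S$ by a program of length at most $C_j=h^{O(j)}2^{O(2^j)}$. The program can be constructed from the output of Algorithm 1 in time polynomial in $h$ and $C_j$.*

**Proof.** We use induction on $j$. Every head has at least four elements, so for $j=0$ the set $S$ is itself relevant.

Assume the statement for $j$, and put $s=2^j$. Let $\mathcal J$ be the family of unions of two disjoint relevant sets. Then $|\mathcal J|\le h^2$.

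(a) *For $|S|\le2s$, the derivative $f_S$ can be computed from the $f_{S'}$ with $S'\in\mathcal J$ and $S'\preceq S$ in length $C'=O(6^shC_j)$.*

Split $S$ into disjoint sets $S_1,S_2$ of size at most $s$. Differentiate the program for $f_{S_1}$ with respect to $S_2$. By Lemma 4.3, this computes $f_S$ from at most $2^sh$ inputs

$$\partial_Jf_I=\partial_If_J,\qquad J\subseteq S_2,\quad I\text{ relevant},\quad I\preceq S_1.$$

Here $|I|,|J|\le s$. To obtain such an input, differentiate the program for $f_J$ with respect to $I$. The inputs of this second program are

$$\partial_{I'}f_{I''},\qquad I'\subseteq I,\quad I''\text{ relevant},\quad I''\preceq J.$$

If $I'$ meets $I''$, this input is zero. Otherwise it is $f_{I'\cup I''}$, where $I'\cup I''\in\mathcal J$ by heredity and

$$\kappa(I'\cup I'')\le\kappa(I)+\kappa(J)\le\kappa(S).$$

Altogether we use at most $1+2^sh$ programs of length $O(3^sC_j)$. This proves (a).

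(b) Now fix $S$ with $|S|\le2s$. We compute the $f_{S'}$ with $S'\in\mathcal J$ and $S'\preceq S$ in increasing order, each of them once.

If $S'$ is relevant, then $f_{S'}$ is an admissible input. Otherwise $S'$ contains a head $S_0$. Differentiate its rule with respect to $S'\setminus S_0$. This computes $f_{S'}$ in length $O(9^s\lambda)$ from at most $4^s\lambda$ inputs. By additivity of $\kappa$, each input is zero or has the form $f_{S''}$ with $S''\prec S'$. In particular $|S''|\le2s$. By (a), $f_{S''}$ is obtained from members of $\mathcal J$ which are at most $S''$. These precede $S'$ and have already been computed.

A last application of (a) gives $f_S$. The total length is at most

$$h^2\big(O(9^s\lambda)+4^s\lambda C'\big)+C'\le h^{O(1)}2^{O(2^j)}C_j,$$

with absolute constants in the exponents. Multiplying these factors over $j$ gives the stated bound. The construction is explicit, and its running time satisfies a recurrence of the same form. □

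We collect the results of this section in the following theorem, where a field operation or a query counts as one step. Its point is that derivatives of order $D+1$ are returned, although only derivatives up to order $D$ are read.

**Theorem 4.5.** *Let $m\ge\max\{N,16\}$. There is a bound $\tau=m^{O((\log\log m)^2)}$, independent of $\mathbb F$, and there are deterministic algorithms* COMPRESS *and* EXPAND *with the following property. For every $m$-thin $f$ there is a nonzero polynomial $\Delta_f$ of degree at most $\tau$ such that, for all $\xi\in\mathbb F^E$ with $\Delta_f(\xi)\ne0$:*

(i) COMPRESS *queries values $f_S(\xi)$ with $|S|\le D$ and produces a sketch of $f$ in at most $\tau$ steps;*

(ii) *from this sketch alone,* EXPAND *computes any requested value $f_S(\xi)$ with $|S|\le D+1$ in at most $\tau$ steps.*

**Proof.** Consider the run of Algorithm 1 over $\mathbb F(x)$. Entries arising in Gaussian elimination are quotients of minors. So the run depends on $f$ only through $h^{O(1)}$ tests of whether a minor of some matrix $H$ vanishes. Let $\Delta_f$ be the product of the tested minors which are nonzero and of the determinants $\det P$ of all listed rules. Its degree is $h^{O(1)}$.

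COMPRESS runs Algorithm 1 with the numbers $f_S(\xi)$ in place of the polynomials $f_S$. If $\Delta_f(\xi)\ne0$, all tests have the same outcome as before, and the same rules are found. The sketch consists of the index sets occurring in the rules, the relevant sets $I$, and the values $f_I(\xi)$.

EXPAND constructs the program of Lemma 4.4 with $j=\lceil\log_2(D+1)\rceil$ and evaluates it at $\xi$. No inverted function vanishes there. Since $2^j=O(\log h)$ and $j=O(\log\log m)$, the number of steps is $h^{O(\log\log m)}=m^{O((\log\log m)^2)}$. □

## 5. A scaling algorithm

We now combine the sketches with bit scaling of the weights, a classical device for network problems (see Gabow [11]). Randomness enters only through the following fact.

**Proposition 5.1** (Schwartz [19]). *A nonzero polynomial of total degree $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$.*

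Two operations on the weights are needed. Doubling all weights only renumbers the layers:

$$f^{2w,2i}=f^{w,i},\qquad f^{2w,2i+1}=0.\tag{5}$$

If $w'$ arises from $w$ by adding one to $w_e$, the matchings containing $e$ move up by one layer. Therefore

$$f^{w',i}_S=\begin{cases}f^{w,i-1}_S,&e\in S,\\[2pt] f^{w,i}_S+x_e\big(f^{w,i-1}_{S\cup\{e\}}-f^{w,i}_{S\cup\{e\}}\big),&e\notin S.\end{cases}\tag{6}$$

Let $\bar w$ be the given weights, each with $L$ bits. Take $m=\sigma^2$ in Theorem 4.5, and let $\mathbb F$ have prime order

$$p>\max\big\{\sigma,\ 3(NL+1)(2n+1)\tau+3(L+1)n\big\}.$$

The least such prime is found by trial division in time polynomial in $\tau$ and $L$. Layers known to be zero are simply marked as zero.

**Algorithm 2.**

(0) Choose $\xi\in\mathbb F^E$ uniformly at random. Put $w:=0$ and $v:=0$. If $f^{0,0}(\xi)=0$, report that there is no exact matching and stop. Otherwise compute a sketch of $f^{0,0}$. All other layers are zero.

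(1) For each of the $L$ bit positions, beginning with the most significant one, do:

- (a) Put $w:=2w$ and $v:=2v$. By (5), the stored sketches describe the layers $v,\dots,v+2n$.
- (b) For each edge $e$ whose weight $\bar w_e$ has a one in this position, add one to $w_e$ and compute new sketches of the layers $v,\dots,v+2n$. Answer the queries of COMPRESS by (6), applying EXPAND to the previous sketches and treating layer $v-1$ as zero. Then discard the previous sketches.
- (c) Replace $v$ by the least $i\in\{v,\dots,v+n\}$ with $f^{w,i}(\xi)\ne0$. Keep the sketches of the layers $v,\dots,v+n$ for this new $v$.

(2) Return $v$.

The algorithm stops with failure if an operation is undefined or a subroutine exceeds its time bound.

**Theorem 5.2.** *WEM in arbitrary graphs, with weights of at most $L$ bits, can be solved by a randomized algorithm with error probability at most $1/3$ in time $\sigma^{O((\log\log\sigma)^2)}L^{O(1)}$.*

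**Proof.** If there is no exact matching, then $f^{0,0}=0$ and the answer is correct. So assume that there is one.

Consider the ideal run, in which step (c) sets $v=\operatorname{opt}(w)$. It depends only on the input. After step (a) we have $v=\operatorname{opt}(w)$. In step (b) each weight grows by at most one, and a perfect matching has $n$ edges. Hence throughout step (b)

$$v\le\operatorname{opt}(w)\le v+n.$$

This has three consequences. Layer $v-1$ is indeed zero. All sketched layers are $\sigma^2$-thin by Lemma 3.2. The layers kept in step (c) are among those available.

Let $\Delta$ be the product of the polynomials $\Delta_f$ over all layers $f$ sketched in the ideal run, multiplied by the optimal layers tested in steps (0) and (c). It is nonzero, and its degree is at most

$$(NL+1)(2n+1)\tau+(L+1)n.$$

By Proposition 5.1, $\Delta(\xi)\ne0$ with probability at least $2/3$.

In that event the actual run agrees with the ideal one, by induction over the steps. Indeed, a query of order at most $D$ is answered through (6) from derivatives of order at most $D+1$, and EXPAND supplies these correctly. So each new sketch is correct. In step (c), the layers below the optimum are zero and the optimal layer does not vanish at $\xi$. At the end $w=\bar w$ and $v=\operatorname{opt}(\bar w)$.

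Each query in step (0) asks for a coefficient in $y$ of a signed sub-Pfaffian, and is answered in polynomial time by interpolation. Each later sketch needs at most $\tau$ queries, and each query needs at most three calls of EXPAND. These calls use only the preceding sketches, so the cost of a sketch does not grow during the run. The total time is $(\tau\sigma L)^{O(1)}$.

To obtain the matching itself, run the algorithm with the weights $2^N\bar w_e+2^{e-1}$, which have at most $L+N$ bits. Their optimum is attained by a matching that is optimal for $\bar w$, and the last $N$ bits of the optimal value are its incidence vector. □

**Theorem 5.3.** *The decomposable 3AP with $n\ge16$ and binary encoded nonnegative rational data fulfilling $R_q$ can be solved by a randomized algorithm with error probability at most $1/3$ in time*

$$n^{O(q(\log q+\log\log n)^2)}$$

*times a polynomial in the input length. For fixed $q$ the first factor is $n^{O((\log\log n)^2)}$.*

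**Proof.** Apply Theorem 5.2 to the instance of Lemma 2.1. There $\log\sigma=O(q\log n)$, and hence $\log\log\sigma=O(\log q+\log\log n)$. □

Bounds of the form $n^{O((\log\log n)^2)}$ are preserved under polynomial time reductions. This gives the following corollary.

**Corollary 5.4.** *If WEM with $0/1$ labels is NP-hard, or if the decomposable 3AP fulfilling $R_q$ is NP-hard for some fixed $q$, then every problem in NP has a bounded-error randomized algorithm with running time $n^{O((\log\log n)^2)}$ on inputs of length $n$.*

**Remark 2.** Feasibility of a returned solution can be checked directly. Repeating the algorithm $j$ times and keeping the best feasible solution reduces the error probability to $3^{-j}$.

## 6. Conclusion

We have studied the decomposable 3AP under the sole assumption that one sequence has a bounded number of distinct values. From three values on, it is equivalent to bipartite weighted exact matching (Theorem 2.3). Both problems, and weighted exact matching in general graphs, can be solved with binary encoded data in randomized time $n^{O((\log\log n)^2)}$ times a polynomial in the input length (Theorems 5.2 and 5.3).

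Whether randomized polynomial time can be reached remains open. One factor $\log\log n$ in our exponent comes from the depth of the tree in Lemma 4.1, and the other from the number of doublings in Lemma 4.4.
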